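# Instance-Optimal Latent Distance Estimation for Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random geometric graph on $\mathbb S^{d-1}$, two nodes are joined with a probability given by an unknown link function of their latent distance. Araya Valdivia and De Castro estimated the latent Gram matrix at rate $n^{-s/(2s+d-1)}$, for links with Sobolev regularity $s$ and an eigenvalue gap. We construct one polynomial-time estimator with three stronger guarantees, stated here for dense graphs. Its error is $O(n^{-1/2}\log n)$ for every measurable link for which consistent estimation is possible. For a large class of rough links it is within a polylogarithmic factor of the best estimator that knows the link, which gives rates between $n^{-1/2}$ and $n^{-1}$. When the Fisher information is finite, it attains the risk of that best estimator with the exact constant. The results extend to graphs of polylogarithmic degree, and the dimension need not be known.

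## 1 Introduction

Latent space models explain the edges of a network through hidden positions of its nodes. In Gilbert's model [12], two nodes are adjacent when their distance is below a threshold. In statistical applications [17] the connection probability is a general function of the distance, called the link. The link is rarely known, and there is no reason for it to be smooth.

We study the recovery of all latent inner products from one graph, when the positions are uniform on $\mathbb S^{d-1}$ and $d$ is fixed. The closest work is that of Araya Valdivia and De Castro [1]. Their algorithm finds the adjacency eigenvectors that correspond to linear spherical harmonics. Its error is $n^{-s/(2s+d-1)}$, up to a logarithm, if the link has Sobolev regularity $s$ and the degree-one eigenvalue is isolated.

Spectral recovery has since been proved for sparse graphs under eigenvalue conditions [9], and in growing dimension for smooth links [22] and threshold links [10]. For threshold links in fixed dimension, see [2, 8]. Huang, Jiradilok and Mossel [18] treat general manifolds with a monotone, locally bi-Lipschitz link; on $\mathbb S^{d-1}$ their rate is $n^{-2/(d+4)}$ up to logarithms. On the circle, the rate $\sqrt{\log n/n}$ is known under a bi-Lipschitz condition [14]. Efficient estimation is known for random dot product graphs [26], where the link is given.

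We ask how well the distances can be estimated for each individual link, and whether this accuracy can be reached without knowing the link. The answer is governed by the Hellinger distance between the neighborhoods of two nearby latent points. In contrast with the bound of [1], roughness helps. For the threshold link, [1] gives a rate just short of $n^{-1/(2d)}$, whereas our error is $O(n^{-1}\log^3n)$. To our knowledge, adaptation to such link-dependent rates is new in this model, as is the exact constant for an unknown link.

Several ideas come from location estimation. The Hellinger benchmark goes back to Le Cam [21], and fast rates at singularities are classical [19]. Estimating a score and taking one Newton step is the method of Stone [23] and Bickel [4]. Smoothed Fisher information is used in [15], and [6] studies when the Hellinger benchmark can be attained adaptively. Our initial estimator combines eigenvalue thresholding [5] with the local kernels of Laplacian eigenmaps [3]. We use fresh data at each iteration, as in [20].

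The main new difficulty is that a node must be located relative to other nodes whose positions are no more accurate than its own. We show that the resulting bias evolves under a linear operator on tangent vector fields. This operator contracts every field orthogonal to the infinitesimal rotations, and rotations do not affect distances. We can therefore learn the link and the positions together, at successively finer scales.

## 2 Preliminaries

### 2.1 Notation

Fix $d\ge3$. Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}$ and $\theta(x,y)=\arccos\langle x,y\rangle$. For $y\sim\sigma$, this angle has a law $\mu$ with density $w\propto\sin^{d-2}\theta$. Let $e(x,y)$ be the unit tangent vector at $x$ pointing towards $y$. Put
$$r=\lceil\log\log n\rceil,\qquad K=(\log n)^{1/5},\qquad m=\lfloor n/(r^6\log n)\rfloor .$$

All statements are for $n$ large enough. Constants $c,C$ may depend on $d$ and the link, but not on $n$ or on the iteration of an algorithm. We write $a\preceq b$ for $a\le r^Cb$, and $a=O^*(b)$ for $|a|\preceq b$. Every power of $r$ is negligible against every positive power of $K$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-p})$ for any prescribed $p$, with constants allowed to depend on $p$.

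### 2.2 Generative model

Let $f:[-1,1]\to[0,1]$ be a fixed measurable function. Draw $X_1,\dots,X_n$ independently from $\sigma$, and write $t_{ij}=\langle X_i,X_j\rangle=\cos\theta_{ij}$. Given these points, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\rho f(t_{ij})$. We assume throughout that
$$\rho\equiv1\quad\text{or}\quad \tfrac12\ge\rho=\rho_n\to0,\qquad\text{and}\qquad n\rho\ge\log^{20}n .$$
As in [1], the target is $\mathcal G^*=\frac1n(t_{ij})_{i,j}$. The Frobenius error is thus the root mean square error of the inner products. We call $f$ *even* if $f(t)=f(-t)$ almost everywhere.

**Theorem 1 (informal statement).** *The matrix $\mathcal G^*$ can be estimated consistently if and only if $f$ is not even. One estimator, which knows neither $f$ nor $\rho$, then has error at most $(n\rho)^{-1/2}$ up to a logarithm. Under a scaling condition, and down to precision $1/n$, it matches every estimator that knows $f$, up to logarithms. For finite Fisher information it does so up to a factor $1+o(1)$.*

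### 2.3 Geometric graphon eigensystem

The following facts can be found in [7, 24]. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension $d_k$, with $k\le d_k\le C(k+1)^{d-2}$. Let $(\phi_{kl})_l$ be an orthonormal basis, with $\phi_{1l}(x)=\sqrt d\,x_l$. The addition formula is
$$\sum_l\phi_{kl}(x)\phi_{kl}(y)=d_kP_k(\langle x,y\rangle).$$
Here $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. It satisfies $|P_k|\le1$ and $|P_k'|\le k^2$.

A kernel $F(\langle x,y\rangle)$ with $0\le F\le1$ acts on $\mathcal H_k$ as the scalar $\lambda_k(F)=\int (FP_k)(\cos\theta)\,d\mu$, and $\sum_kd_k\lambda_k(F)^2\le1$. We write $\lambda_k=\lambda_k(f)$.

Let $(e_2,\dots,e_d)$ be uniform on $\mathbb S^{d-2}$ and $z=\cos\theta+ie_2\sin\theta$. Then
$$P_k(\cos\theta)=\mathbb E z^k,\qquad P_k(\cos\theta)\propto\sum_{j=0}^ka_ja_{k-j}\cos((k-2j)\theta),\tag{1}$$
where $a_0=1$ and $a_{j+1}/a_j=(j+d/2-1)/(j+1)$.

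If $f$ is not even, then $\lambda_{k_*}\ne0$ for some odd $k_*$. The sum in (1) has positive coefficients and contains $\cos\theta$, so
$$1-P_{k_*}(\cos\theta)\ge c\,\theta^2\qquad(0\le\theta\le\pi).\tag{2}$$

### 2.4 Scaling condition

Let $p_1(\theta)=\rho f(\cos\theta)$, $p_0=1-p_1$ and $v=(\sqrt{p_0},\sqrt{p_1})$. Let $\|\cdot\|_\eta$ be the norm of $L^2([\eta,\pi-\eta],\mu)$. Define
$$\omega_\eta(h)=\inf_g\big\{\|v-g\|_\eta+h\|g'\|_\eta\big\},\qquad\omega=\omega_0,$$
where $g:(0,\pi)\to\mathbb R^2$ is locally absolutely continuous. Appendix B shows that $\omega(h)$ controls the Hellinger distance, per node, caused by moving one latent point by $h$. The *oracle rate* is
$$\varepsilon(N)=\max\{h\in(0,1]:N\omega(h)^2\le1\}.$$
The *Fisher information* is $I=4\|v'\|_0^2=\int (p_1')^2/(p_0p_1)\,d\mu$. We set $I=\infty$ if $v$ has no locally absolutely continuous version.

Our hypothesis for the fast rates says that $\omega$ decays at least like a power between any two scales, and is not dominated by the poles $\theta=0,\pi$.

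**Condition (R).** There are $\eta>0$, $\beta\in(0,1]$ and $L\ge1$ such that $\omega(\lambda h)\le L\lambda^\beta\omega_\eta(h)$ for all $\lambda,h\in(0,1]$ and all $n$.

We call $f$ *regular at the poles* if, near $0$ and $\pi$, the function $v$ is locally absolutely continuous with $v'\in L^2(\mu)$.

**Proposition 2.** *Suppose that $f$ is not almost everywhere constant.*

*(a) If $I<\infty$, then $I\asymp\rho$, $\omega(h)\asymp\sqrt\rho\,h$ for $h\le1$, and (R) holds with $\beta=1$.*

*(b) Let $f$ be regular at the poles and let $\eta$ be small. Let $\bar v$ equal $v$ on $[2\eta,\pi-2\eta]$, extended to $\mathbb R$ by its endpoint values. Put $D(h)=\sup_{|\ell|\le h}\|\bar v(\cdot+\ell)-\bar v\|_{L^2(\mathbb R)}$. Then $\omega(h)\asymp\omega_\eta(h)\asymp D(h)+\sqrt\rho\,h$ for $h\le1$.*

*(c) If $f$ is monotone and regular at the poles, then (R) holds with $\beta=1/2$.*

We now state the main results. Their proofs are in the appendices.

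**Theorem 3.** *Suppose that $f$ is not even. The estimator $\hat{\mathcal G}$ of Section 3 has the following properties.*

*(i) With probability $1-O(n^{-5})$,*
$$\|\hat{\mathcal G}-\mathcal G^*\|_F\le \frac{C\log n}{\sqrt{n\rho}}.$$

*(ii) If (R) holds, then with probability $1-O(n^{-5})$,*
$$\|\hat{\mathcal G}-\mathcal G^*\|_F\le\max_{i,j}|n\hat{\mathcal G}_{ij}-t_{ij}|\le\max\Big\{\varepsilon\Big(\frac n{\log^3n}\Big),\ \frac{\log^3n}n\Big\}.$$

*(iii) If $I<\infty$, then*
$$\mathbb E\|\hat{\mathcal G}-\mathcal G^*\|_F^2\le(1+o(1))\,\frac{2(d-1)^2}{d\,nI}.$$

**Theorem 4.** *Let $\tilde{\mathcal G}$ be any estimator, which may depend on $f$ and $\rho$.*

*(i) If $f$ is even, then $\mathbb E\|\tilde{\mathcal G}-\mathcal G^*\|_F^2\ge(1-1/n)/d$.*

*(ii) For every $f$, $\mathbb E\|\tilde{\mathcal G}-\mathcal G^*\|_F\ge c\,\varepsilon(n)$.*

*(iii) If $0<I<\infty$, then $\mathbb E\|\tilde{\mathcal G}-\mathcal G^*\|_F^2\ge(1-o(1))\,2(d-1)^2/(d\,nI)$.*

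**Corollary 5.** *If $f$ is not even, has bounded variation and satisfies (R), then*
$$\mathbb E\|\hat{\mathcal G}-\mathcal G^*\|_F\le C(\log n)^{3/(2\beta)}\inf_{\tilde{\mathcal G}}\mathbb E\|\tilde{\mathcal G}-\mathcal G^*\|_F .$$

The gap condition of [1] forces $\lambda_1\ne0$, so Theorem 3(i) covers every link treated there. In the dense case it improves their rate for every $s$. Their bound is stated without $\rho$; Theorem 4 shows that a dependence on $\rho$ cannot be avoided.

## 3 Algorithms

The first algorithm creates an eigenvalue gap. It estimates which pairs are close and builds a kernel supported on those pairs. The second eigenspace of such a kernel is $\mathcal H_1$.

**Algorithm 1 (pilot).** The input is the adjacency matrix $A$ on $N$ nodes, with edge density $\hat\rho$.

1. Compute $W=g(A/(N\hat\rho))$, where $g(x)=(\min(x^2,1)-1/r)_+$ is applied to the eigenvalues.
2. Put $W'_{ij}=N^{-1}\big(1-r\,|\operatorname{tr}W-NW_{ij}|\big)_+$.
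3. Let $\hat V$ contain orthonormal eigenvectors for the 2nd to $(d+1)$st largest eigenvalues of $W'$.
4. Return $\hat V\hat V^T/d$ and the rows $Z_j$ of $\hat V$, normalized to unit length.

The second algorithm maintains an estimated position $Y_i\in\mathbb S^{d-1}$ for each *active* node. Initially all nodes are active. A *fresh block* consists of the next $m$ active nodes of a fixed reserve set. After one use they cease to be active.

Let $J=[1/r,\pi-1/r]$ and $\varphi_h(x)=1/(\pi h\cosh(x/h))$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[3/r,\pi-3/r]$ and to $0$ outside $[2/r,\pi-2/r]$, with $|\chi^{(k)}|\le Cr^k$ for $k\le2$. There are two subroutines.

**Score$(\delta,h)$.** Cut $J$ into intervals $J_l$ with lengths in $[\delta,2\delta]$. Take a fresh block, and let $\mathcal P_l$ be the set of its pairs with $\operatorname{dist}(\theta(Y_i,Y_j),J_l)\le4\delta$. On $J_l$, let $\hat p_1$ be the edge frequency in $\mathcal P_l$ and $\hat p_0=1-\hat p_1$. Extend both functions to $\mathbb R$ by repeated reflection at the endpoints of $J$. For $a\in\{0,1\}$ compute
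$$q_a=\varphi_h*\hat p_a,\qquad\xi_a=q_a'/q_a,\qquad\psi_a=\chi\cdot(\varphi_h*\xi_a),$$
$$\iota=\sum_aq_a\xi_a^2,\qquad\hat I=\int\chi\iota\,d\mu .$$

**Move$(\mathcal B,\tau)$.** Let $S(a,x,y)=-\psi_a(\theta(x,y))\,e(x,y)$. Simultaneously for all nodes $i$ that remain active, replace $Y_i$ by the normalization of $Y_i+\tau U_i$, where
$$U_i=\frac{d-1}{\hat I\,|\mathcal B\setminus\{i\}|}\sum_{j\in\mathcal B\setminus\{i\}}S(A_{ij},Y_i,Y_j).$$

**Algorithm 2 (refinement).** The input is $A$ and a reserve $R$ of $\lfloor n/r\rfloor$ nodes.

1. Run Algorithm 1 on a fresh block $\mathcal B_0$. Put
$$\hat\lambda_k=m^{-2}\sum_{j,l\in\mathcal B_0}A_{jl}P_k(\langle Z_j,Z_l\rangle),\qquad\Psi=\sum_{k\le r}\hat\lambda_kd_kP_k.$$
Let $Y_i$ maximize $\sum_{j\in\mathcal B_0}A_{ij}\Psi(\langle y,Z_j\rangle)$ over a fixed $(1/\log n)$-net of size $O(\log^{d-1}n)$. Set $\delta=K^{-2}$.
2. While $\delta\ge K\log n/m$, perform the following *stage*.
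   - Run Score$(\delta,h)$ with $h=K\delta$. If $mh^2\hat I<K^4\log n$, leave the loop.
   - Run Move$(\mathcal B,\frac12)$ on $r^4$ successive fresh blocks, and then halve $\delta$.
3. Record $\delta$ and $\tilde t_{ij}=\langle Y_i,Y_j\rangle$ for $i,j\notin R$.
4. Run Score$(\delta,\log^{-3}n)$, then Move$(\mathcal B,\frac12)$ on $r^4$ fresh blocks, and finally Move$(R^c,1)$. Record $\check t_{ij}=\langle Y_i,Y_j\rangle$ for $i,j\notin R$.

We set ratios with denominator zero to zero, normalize the zero vector to a fixed unit vector, and break ties by a fixed rule. There are $O(\log n)$ stages, so only $O(n/r^2)$ reserve nodes are used.

**The estimator.** Run Algorithm 2 with three disjoint reserves. For each pair $(i,j)$, take $\tilde t_{ij}$, $\check t_{ij}$ and $\delta_{ij}=\delta$ from the first run whose reserve contains neither node. Let $\mathcal G^0$ and $\hat\rho$ come from Algorithm 1 on the whole graph. Define $\hat{\mathcal G}$ as the Frobenius projection of $\frac1n(\check t_{ij})$ onto the convex set
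$$\mathcal C=\Big\{G:\ \|G-\mathcal G^0\|_F\le\frac{\log n}{\sqrt{n\hat\rho}},\quad|nG_{ij}-\tilde t_{ij}|\le2\delta_{ij}\ \text{ for all }i,j\Big\}.$$
If $\mathcal C$ is empty, put $\hat{\mathcal G}=\mathcal G^0$. The running time is polynomial, counting eigendecompositions, one-dimensional integrals and this convex projection as polynomial-time operations.

### 3.1 Estimation of the dimension $d$

The matrix $W'$ is computed without using $d$. If $f$ is not even, the proof of Proposition 7 shows that w.o.p. exactly $d$ eigenvalues of $W'$ lie within $1/\log n$ of its second largest eigenvalue. Theorem 3 therefore also holds when $d$ is unknown.

## 4 Examples

In the table, $t_0\in(-1,1)\setminus\{0\}$. The first row follows from Proposition 2(a). The others follow from Proposition 2(b) by computing $D(h)$. In each case $\omega$ and $\omega_\eta$ are comparable to the same power of $h$, so (R) holds. The estimator attains each rate up to logarithms, and the first with the exact constant.

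| Link | Order of $\omega(h)^2$ | Optimal rate |
|---|---|---|
| $I<\infty$, not even | $\rho h^2$ | $(n\rho)^{-1/2}$ |
| $\frac14+\frac14\lvert t-t_0\rvert^\alpha$, $0<\alpha<\frac12$ | $\rho h^{1+2\alpha}$ | $(n\rho)^{-1/(1+2\alpha)}$ |
| $\frac12(t-t_0)_+^\alpha$, $0<\alpha<1$ | $\rho h^{1+\alpha}$ | $(n\rho)^{-1/(1+\alpha)}$ |
| step function, not even | $\rho h$ | $(n\rho)^{-1}$ |

The first row includes $f=\frac12+\frac14P_3$, for which $\lambda_1=0$ and [1] gives no guarantee. The last includes threshold graphs, annulus graphs and their noisy versions.

## 5 Discussion

The results are asymptotic for each fixed link. The parameters were chosen to simplify the proofs, and they are not suitable for realistic sample sizes. We have not optimized the logarithmic factors or the degree assumption.

Two cases are not settled sharply. If (R) fails, we prove only Theorem 3(i). If the link is so rough that $\varepsilon(n)\ll1/n$, the bound in Theorem 3(ii) stops at $n^{-1}\log^3n$. We do not know whether the oracle rate is attainable in these cases.

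## References

1. E. Araya Valdivia and Y. De Castro. Latent distance estimation for random geometric graphs. *NeurIPS*, 2019.
2. E. Arias-Castro, A. Channarond, B. Pelletier and N. Verzelen. On the estimation of latent distances using graph distances. *Electron. J. Statist.*, 2021.
3. M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.*, 2003.
4. P. Bickel. On adaptive estimation. *Ann. Statist.*, 1982.
5. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
6. S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
7. F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
8. V. Dani, J. Díaz, T. Hayes and C. Moore. Improved reconstruction of random geometric graphs. *ICALP*, 2022.
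9. R. Eldan, D. Mikulincer and H. Pieters. Community detection and percolation of information in a geometric setting. arXiv:2006.15574.
10. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
11. G. Folland. Harmonic analysis of the de Rham complex on the sphere. *J. Reine Angew. Math.*, 1989.
12. E. Gilbert. Random plane networks. *J. SIAM*, 1961.
13. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
14. C. Giraud, Y. Issartel and N. Verzelen. Localization in 1D non-parametric latent space models from pairwise affinities. *Electron. J. Statist.*, 2023.
15. S. Gupta, J. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
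17. P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. *JASA*, 2002.
18. H. Huang, P. Jiradilok and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
19. I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
20. P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
21. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
22. C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
23. C. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975.
24. G. Szegő. *Orthogonal Polynomials*. AMS, 1975.
25. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
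26. F. Xie and Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. *JASA*, 2023.
27. Y. Yu, T. Wang and R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

## A Graphon regularity

The function $\omega_\eta$ is nondecreasing and concave, and $\omega_\eta(h)/h$ is nonincreasing. Smooth functions are dense in $L^2(\mu)$, so $\omega(0+)=0$. If $f$ is not constant and $\eta>0$ is small, Poincaré's inequality gives $\omega_\eta(1)\ge c\inf_{x\in\mathbb R}\|\sqrt{p_1}-x\|_\eta\ge c\sqrt\rho$. Hence, for $h\le1$,
$$\omega(h)\ge\omega_\eta(h)\ge c\sqrt\rho\,h,\qquad\varepsilon(N)\le C(N\rho)^{-1/2}.\tag{3}$$

*Proof of Proposition 2.* (a) If $\rho\le1/2$, then $|v_0'|\le|v_1'|$. Thus $I\asymp\rho$ in both regimes for $\rho$. Take $g=v$ and use (3).

(b) Regularity at the poles gives $\|(v-\bar v)'\|_0\le C\sqrt\rho$. Subadditivity gives $D(\ell)\le(1+\ell/h)D(h)$. Since $\int\varphi_h'=0$, Minkowski's inequality yields
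$$\|\bar v-\varphi_h*\bar v\|_{L^2}+h\|(\varphi_h*\bar v)'\|_{L^2}\le CD(h).$$
The choice $g=\varphi_h*\bar v+v-\bar v$ proves the upper bound on $\omega$.

For $|\ell|\le\eta$, the increment $\bar v(\theta+\ell)-\bar v(\theta)$ vanishes unless both arguments lie in $[\eta,\pi-\eta]$. Writing $\bar v=(v-g)+g-(v-\bar v)$ for arbitrary $g$ gives $D(h)\le C\omega_\eta(h)+C\sqrt\rho\,h$ for $h\le\eta$. Subadditivity and (3) finish the proof.

(c) Both coordinates of $\bar v$ are monotone. An increment over a distance $k\ell$ is therefore a sum of $k$ increments of the same sign, and $D(kh)^2\ge kD(h)^2$. So $D(\lambda h)\le\sqrt{2\lambda}\,D(h)$, and (b) gives (R). ∎

*Proof of Corollary 5.* We have $|v(\theta)-v(\theta')|^2\le2|p_1(\theta)-p_1(\theta')|$. Extend $v$ by its endpoint values. Bounded variation gives $\|v(\cdot+\ell)-v\|_{L^2}^2\le C|\ell|$, and smoothing as above gives $\omega(h)^2\le Ch$. Thus $\varepsilon(N)\ge c/N$, which absorbs the second term in Theorem 3(ii). Condition (R) gives $\varepsilon(n/\log^3n)\le(L^2\log^3n)^{1/(2\beta)}\varepsilon(n)$. Finally, $\|\hat{\mathcal G}\|_F\le3$ always, so the exceptional event is negligible. Apply Theorem 4(ii). ∎

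## B Proof of the lower bounds

We bound the error of an arbitrary estimator $\hat t$ of $t=t_{12}$. Averaging over pairs then gives Theorem 4. For (ii) we also use that a root mean square dominates a mean.

(i) Replacing $X_1$ by $-X_1$ preserves the joint law of the points and the graph. Hence $\mathbb E[t\mid A]=0$, and $\mathbb E(\hat t-t)^2\ge\mathbb Et^2=1/d$.

(ii) Let $h=\varepsilon(n)$. For $\theta(x,x')=h$, put $H=\|v(\theta(x,\cdot))-v(\theta(x',\cdot))\|_{L^2(\sigma)}$. Integration along the geodesic from $x$ to $x'$ gives $\|g(\theta(x,\cdot))-g(\theta(x',\cdot))\|_{L^2(\sigma)}\le h\|g'\|_0$. Therefore $H\le2\omega(h)\le2/\sqrt n$.

Let $X_1'$ be uniform among the points at angle $h$ from $X_1$, and put $t'=\langle X_1',X_2\rangle$. Condition on $(X_1,X_1',X_2)$. Let $Q,Q'$ be the laws of $(A,X_3,\dots,X_n)$ when the first point is $X_1$ or $X_1'$, respectively. Their Hellinger affinity is
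$$\mathsf a=\big\langle v(\theta(X_1,X_2)),v(\theta(X_1',X_2))\big\rangle\,(1-H^2/2)^{n-2}.$$
The first factor is at most $1$ and has mean $1-H^2/2$. So $\mathsf a\ge e^{-2}/2$ with probability at least $1-4/n$. By Cauchy–Schwarz, $\int\min(dQ,dQ')\ge\mathsf a^2/2$. Since $X_1'$ is also uniform,
$$\mathbb E|\hat t-t|\ge\tfrac14\mathbb E\big[|t-t'|\,\mathsf a^2\big]\ge ch .$$

(iii) We follow the proof of the van Trees inequality [13]. Let $\mathcal L=\prod_{i<j}p_{A_{ij}}(\theta_{ij})$. As a function of $(x_1,x_2)$, it is a product of bounded $H^1$ functions, since the poles are removable when $d\ge3$. Integration by parts in $(x_1,x_2)$ gives
$$\mathbb E\big[(\hat t-t)\operatorname{div}(\mathcal L\nabla t)/\mathcal L\big]=\mathbb E|\nabla t|^2=2(d-1)/d .$$
Given the positions, the scores of different edges are independent and centered. An edge from node 1 or 2 to a node $k\ge3$ has average information $I/(d-1)$ in each tangent direction. Hence
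$$\mathbb E\big(\operatorname{div}(\mathcal L\nabla t)/\mathcal L\big)^2=\frac{(n-2)I}{d-1}\,\mathbb E|\nabla t|^2+O(1).$$
Apply Cauchy–Schwarz and use $nI\to\infty$. ∎

## C Proof of the rates of convergence

Throughout, $f$ is not even. The standard tools we use are stated in Appendix D.

### C.1 The pilot and the initial positions

Let $N\in\{m,n\}$ and $\epsilon=\sqrt{\log n/(N\rho)}$, so that $\epsilon\preceq\log^{-9}n$.

**Lemma 6.** *Let $0\le F\le1$ and $1\le k_0\preceq1$. Let $M=\frac1N(F(t_{ij}))$; if $F=f$, we also allow $M=A/(N\rho)$. Let $V$ have the columns $N^{-1/2}(\phi_{kl}(X_i))_i$, $k\le k_0$, and let $\Lambda$ be the diagonal matrix of the corresponding $\lambda_k(F)$. Then w.o.p. there are a matrix $Q$ with orthonormal columns and a symmetric $M_0$ with $M_0Q=0$ such that*
$$\|Q-V\|_F\preceq\epsilon,\qquad\|M-Q\Lambda Q^T-M_0\|_F\preceq\epsilon,\qquad\|M_0\|_{op}\le2k_0^{-1/4}.$$

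*Proof.* The number of columns of $V$ and the sup norms of the harmonics are $O^*(1)$. By Bernstein's inequality, all entries of $V^TV-\mathrm{Id}$ and of $\sqrt N(MV-V\Lambda)$ are $O^*(\epsilon)$; for row $i$ of the latter, condition on $X_i$. Take $Q=V(V^TV)^{-1/2}$, $Q^\perp=\mathrm{Id}-QQ^T$ and $M_0=Q^\perp MQ^\perp$. The first two claims follow, because
$$M-Q\Lambda Q^T-M_0=(MQ-Q\Lambda)Q^T+Q(MQ-Q\Lambda)^TQ^\perp .$$

The matrix $\frac1N(F(t_{ij}))-V\Lambda V^T$ samples a kernel bounded by $O^*(1)$. The trace of its fourth power has mean at most
$$\sum_{k>k_0}d_k\lambda_k(F)^4+O^*(1/N)\le1/k_0+O^*(1/N).$$
Changing one point changes this trace by $O^*(1/N)$, so it is at most $2/k_0$ w.o.p. Also $\|A/(N\rho)-\frac1N(f(t_{ij}))\|_{op}\le C\epsilon$ w.o.p. The last claim follows from $M_0=Q^\perp(M-V\Lambda V^T)Q^\perp$. ∎

**Proposition 7.** *W.o.p., Algorithm 1 satisfies $\|\hat V\hat V^T/d-\frac1N(t_{ij})\|_F\preceq\epsilon$. Moreover, $N^{-1}\sum_j|Z_j-OX_j|^2\preceq\epsilon^2$ for some orthogonal $O$.*

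*Proof.* W.o.p. $\hat\rho=\rho(\lambda_0+O(\epsilon))$, and $\lambda_0>0$. Apply Lemma 6 to $A/(N\rho)$ with $k_0=r^3$. Then $\|M_0\|_{op}=o(r^{-1/2})$, so $g(\rho M_0/\hat\rho)=0$. By Weyl's inequality, $W$ has rank $O^*(1)$. Since $g$ is Lipschitz,
$$\Big\|W-\tfrac1N(\Gamma(t_{ij}))\Big\|_F\preceq\epsilon,\qquad\Gamma=\sum_{k\le r^3}g(\lambda_k/\lambda_0)\,d_kP_k .$$
Both matrices have rank $O^*(1)$, so $|\operatorname{tr}W-\Gamma(1)|\preceq\epsilon$. Therefore
$$\Big\|W'-\tfrac1N(F(t_{ij}))\Big\|_F\preceq\epsilon,\qquad F=\big(1-r(\Gamma(1)-\Gamma)\big)_+ .$$

By (2) and $|P_k'|\le k^2$, we have $c\theta^2\le\Gamma(1)-\Gamma(\cos\theta)\preceq\theta^2$. Thus $F(\cos\theta)=0$ for $\theta\ge Cr^{-1/2}$, and $F(\cos\theta)\ge1/2$ for $\theta\le r^{-C}$.

Next, $P_2(\cos\theta)=1-\frac d{d-1}\sin^2\theta$. For $k\ge3$, (1) gives
$$|P_k(\cos\theta)|\le\mathbb E|z|^3=1-\tfrac{3(d-2)}{2(d-1)}\theta^2+O(\theta^4).$$
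Hence $\cos\theta-|P_k(\cos\theta)|\ge c\theta^2$ for small $\theta$, uniformly in $k\ge2$. Integrating against $F$ gives
$$\lambda_0(F)-\lambda_1(F)\succeq1,\qquad\lambda_1(F)-\sup_{k\ge2}|\lambda_k(F)|\succeq1 .$$

Apply Lemma 6 to this deterministic $F$, with $k_0\preceq1$ so large that $2k_0^{-1/4}\le\lambda_1(F)/2$. By Davis–Kahan, $\hat V$ is within $O^*(\epsilon)$ in Frobenius norm of the matrix with rows $\sqrt{d/N}\,OX_j$, for some orthogonal $O$. Both claims follow, since normalizing a vector at most doubles its distance to a given unit vector. ∎

**Lemma 8.** *After step 1 of Algorithm 2, w.o.p. $|Y_i-OX_i|\le K^{-2}$ for all active $i$, where $O$ is given by Proposition 7 on $\mathcal B_0$.*

*Proof.* W.o.p. all degrees within $\mathcal B_0$ are at most $2m\rho$. Replacing $Z_j$ by $OX_j$ therefore changes $\hat\lambda_k$ by $O^*(\rho\epsilon)$ for $k\le r$. Concentration of the edges, and then of the resulting U-statistic, gives $\hat\lambda_k/\rho=\lambda_k+O^*(\epsilon)$.

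Consider $(m\rho^2)^{-1}\sum_jA_{ij}\Psi(\langle y,Z_j\rangle)$. By Bernstein's inequality we may replace $A_{ij}$ by $\rho f(t_{ij})$ at cost $O^*(\epsilon)$, uniformly over $i$ and the net. At the same cost we replace $Z_j$ by $OX_j$ and $\hat\lambda_k$ by $\rho\lambda_k$. Finally, w.o.p.
$$m^{-1}\sum_jf(t_{ij})\phi_{kl}(X_j)=\lambda_k\phi_{kl}(X_i)+O^*(\epsilon).$$
By the addition formula, the normalized objective is $\sum_{k\le r}\lambda_k^2d_kP_k(\langle y,OX_i\rangle)+O^*(\epsilon)$. Compare its values at $Y_i$ and at the net point closest to $OX_i$. By (2), $|Y_i-OX_i|^2\preceq1/\log n$, which suffices. ∎

### C.2 Independence and estimation of the link

At any time in Algorithm 2, let $\mathcal F$ be generated by the latent points of the used nodes and the edges among them. Before the final move, each active $Y_i$ is obtained by applying one $\mathcal F$-measurable rule to the edges from $i$ to the used nodes. This has three consequences.

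- Given $\mathcal F$, the active pairs $(X_i,Y_i)$ are i.i.d., with $X_i\sim\sigma$.
- Given $\mathcal F$ and these pairs, the edges among active nodes are independent with means $p_1(\theta_{ij})$.
- Adding a fresh block to $\mathcal F$ does not change the conditional law of the current pair $(X_i,Y_i)$ of a node outside that block.

These properties persist if the rule also uses $X_i$. We may therefore analyze a modified process, in which $Y_i$ is reset to $OX_i$ whenever it violates Lemma 8. One more modification is made in Section C.5. The modified and actual processes agree w.o.p.

We say that the positions have *accuracy $\delta$* if $|Y_i-OX_i|\le\delta$ almost surely for all active $i$, for some $\mathcal F$-measurable orthogonal $O$. Score and Move commute with orthogonal maps, so we can then assume $O=\mathrm{Id}$.

On $[1/(2r),\pi-1/(2r)]$ we have $w\succeq1$. Writing $v=(v-g)+g$, with $g$ nearly optimal for $\omega(h)$, gives
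$$\|v(\cdot+\ell)-v\|_{L^2(J)}\preceq(1+|\ell|/h)\,\omega(h)\tag{4}$$
for $|\ell|\le1/(2r)$. The same bound holds for all $\ell$, over a full period, if $v$ is replaced by the reflected extension of $v|_J$. Put $\hat v=(\sqrt{\hat p_0},\sqrt{\hat p_1})$.

**Lemma 9.** *Suppose the positions have accuracy $\delta$, where $K\log n/(2m)\le\delta\le K^{-2}$. Then w.o.p.*
$$\|\hat v-v\|_{L^2(J)}^2\preceq\omega(\delta)^2+\log n/m .$$

*Proof.* We have $|\theta(Y_i,Y_j)-\theta_{ij}|\le4\delta$. So $\mathcal P_l$ contains every pair with $\theta_{ij}\in J_l$, and only pairs with $\theta_{ij}$ within $8\delta$ of $J_l$. Since $m\mu(J_l)\succeq K\log n$, concentration of U-statistics gives $|\mathcal P_l|\succeq m^2\delta$ for all $l$.

Let $\bar p_l\in\mathbb R^2$ be the average of $(p_0,p_1)(\theta_{ij})$ over $\mathcal P_l$. Square roots of vectors are taken coordinatewise. Bernstein's inequality for the edges gives, on $J_l$,
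$$|\hat v-\sqrt{\bar p_l}|^2\le C\log n/|\mathcal P_l|\preceq1/m .$$
By convexity of $y\mapsto(\sqrt x-\sqrt y)^2$,
$$\sum_l\int_{J_l}|v-\sqrt{\bar p_l}|^2\le\sum_l\frac1{|\mathcal P_l|}\sum_{(i,j)\in\mathcal P_l}\int_{J_l}|v(\theta)-v(\theta_{ij})|^2d\theta\preceq\frac1{m^2}\sum_{i<j}\Phi(\theta_{ij}),$$
where $\Phi(\vartheta)=\delta^{-1}\int_{\theta\in J,\,|\theta-\vartheta|\le10\delta}|v(\theta)-v(\vartheta)|^2d\theta$. Now $0\le\Phi\le40$, and $\int\Phi\,d\mu\preceq\omega(\delta)^2$ by (4). Apply the U-statistic bound again. ∎

### C.3 The smoothed score

Define the measures
$$d\nu=-\hat I^{-1}\sum_ap_a\psi_a'\,d\mu,\qquad d\nu_+=\hat I^{-1}\chi\iota\,d\mu,$$
and let $\bar\nu=\int d\nu$. Both are supported in $J$. The first is signed, and the second is a probability measure.

**Lemma 10.** *Assume (R), $h\le1/K$, and $\|\hat v-v\|_{L^2(J)}\le\kappa\,\omega(h)$ with $\kappa\le1$.*

*(a) We have $\omega(h)^2\preceq h^2\hat I\preceq\omega(h)^2$.*

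*(b) There are nonnegative functions $E_0,E_1,B$, vanishing outside $J$, such that for $|\ell|\le h$ and $k\le2$,*
$$|\psi_a^{(k)}(\theta+\ell)|\le Ch^{-k}E_a(\theta),\qquad\Big|\sum_ap_a(\theta)\psi_a^{(k)}(\theta+\ell)\Big|\le Ch^{-k}B(\theta).$$
*They satisfy $E_a\le1/h$, $\sum_a\int p_aE_a^2\,d\mu\preceq\hat I$ and $\int B\,d\mu\preceq h\hat I$. In particular, $\nu$ has total variation $O^*(1)$.*

*(c) If $|g|\le2$, then $|\int g\,d\nu-\int g\,d\nu_+|\preceq\kappa+h(1+\operatorname{Lip}g)$.*

*(d) If $I<\infty$, $h=\log^{-3}n$ and $\kappa\le h/\log n$, then*
$$\sup B\preceq h^{-1/2},\qquad\Sigma:=\sum_a\int p_a\psi_a^2\,d\mu\le(1+o(1))\hat I,\qquad\hat I\ge(1-o(1))I .$$

*Proof.* Write $\omega=\omega(h)$. In this proof $p_a$ and $v$ denote the reflected extensions from $J$, and $\mathbb T$ is one period. The kernel satisfies $|\varphi_h'|\le\varphi_h/h$ and
$$|\varphi_h^{(k)}(x+\ell)|\le Ch^{-k}\varphi_h(x)\qquad(|\ell|\le h,\ k\le2).\tag{5}$$
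Hence $|\xi_a|\le1/h$. Also $\sum_aq_a\xi_a=0$. For a function $U$ invariant under shifting both arguments by a period, put
$$[U]=\int_{\mathbb T}\int_{\mathbb R}\big(1+|\theta-\vartheta|/h\big)\,\varphi_h(\theta-\vartheta)\,U(\theta,\vartheta)\,d\vartheta\,d\theta .$$
Either variable may be the one restricted to $\mathbb T$.

Let $\Delta(\theta,\vartheta)=|v(\theta)-\sqrt{q(\vartheta)}|$, and define $\hat\Delta$ in the same way with $\hat v$. By convexity,
$$\Delta(\theta,\vartheta)^2\le\int\varphi_h(\vartheta-\theta')\,|v(\theta)-\hat v(\theta')|^2\,d\theta'.\tag{6}$$
Together with (4), this shows that $[\Delta^2]$, $[\hat\Delta^2]$ and $\int_{\mathbb T}|v-\sqrt q|^2$ are all $O^*(\omega^2)$.

(a) Write $q_a'(\vartheta)=\int\varphi_h'(\vartheta-\theta)(\hat p_a(\theta)-q_a(\vartheta))\,d\theta$. Factor the difference of squares and apply Cauchy–Schwarz. This gives $\iota(\vartheta)\le4h^{-2}\int\varphi_h(\vartheta-\theta)\hat\Delta^2\,d\theta$. So $\int_{\mathbb T}\iota\preceq\omega^2/h^2$, which proves the upper bound.

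For the lower bound, use $g=\sqrt q$ in the definition of $\omega_\eta$. For $1\le M\le1/h$, condition (R) gives
$$L^{-1}M^\beta\omega\le\omega_\eta(Mh)\le r^{C}\omega+\tfrac12Mh\hat I^{1/2}.$$
Choose $M=(2Lr^C)^{1/\beta}$, which is $O^*(1)$.

(b) Expand $p_a(\theta)=v_a(\theta)^2$ around $q_a(\vartheta)$ and use $\sum_aq_a\xi_a=0$. We obtain
$$\sum_ap_a(\theta)\xi_a(\vartheta)^2\le2\iota(\vartheta)+\frac{2\Delta^2}{h^2},\qquad\Big|\sum_ap_a(\theta)\xi_a(\vartheta)\Big|\le\frac{\Delta^2}h+2\Delta\sqrt{\iota(\vartheta)}.\tag{7}$$
Consequently
$$\Big[\sum_ap_a(\theta)\xi_a(\vartheta)^2\Big]\preceq\hat I,\qquad\Big[\Big|\sum_ap_a(\theta)\xi_a(\vartheta)\Big|\Big]\preceq h\hat I.\tag{8}$$
On $J$, take $E_a=\varphi_h*|\xi_a|$ and $B(\theta)=\int\varphi_h(\theta-\vartheta)|\sum_ap_a(\theta)\xi_a(\vartheta)|\,d\vartheta$. The claims follow from (5), (8), Jensen's inequality and $h<1/r$.

(c) The part of $\psi_a'$ containing $\chi'$ contributes $O^*(h)$ to $\int g\,d\nu$, by (8). Let $G=g\chi w$, extended by zero. The other part contributes
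$$\hat I^{-1}\iint G(\theta)\,\varphi_h'(\vartheta-\theta)\sum_ap_a(\theta)\xi_a(\vartheta)\,d\theta\,d\vartheta .$$
Replacing $G(\theta)$ by $G(\vartheta)$ costs $O^*(h(1+\operatorname{Lip}g))$, again by (8). We have $|p_a-\hat p_a|\le2v_a|v_a-\hat v_a|+|v_a-\hat v_a|^2$. Replacing $p_a$ by $\hat p_a$ therefore costs at most
$$\frac C{h\hat I}\sum_a\int_{\mathbb T}|p_a-\hat p_a|\,(\varphi_h*|\xi_a|)\preceq\frac{\kappa\omega\hat I^{1/2}+\kappa^2\omega^2/h}{h\hat I}\preceq\kappa .$$
What remains is $\hat I^{-1}\int G\sum_aq_a'\xi_a=\int g\,d\nu_+$.

(d) Now $\omega\asymp\sqrt\rho\,h$, so $\rho\preceq\hat I\preceq\rho$. Since $\int_J|v'|^2\preceq1$, we have $|v(\theta)-v(\theta')|^2\preceq|\theta-\theta'|$. Then (6) gives $\Delta^2\preceq h+|\theta-\vartheta|$. The second bound in (7) is at most $4\Delta/h$, so $\sup B\preceq h^{-1/2}$.

By Jensen's inequality,
$$\Sigma\le\iint(\chi w)(\theta)\,\varphi_h(\theta-\vartheta)\sum_ap_a(\theta)\xi_a(\vartheta)^2\,d\theta\,d\vartheta .$$
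Evaluating $\chi w$ at $\vartheta$ instead costs $O^*(h\hat I)$, by (8). Replacing $p_a$ by $\hat p_a$ then costs at most $Ch^{-2}\int_{\mathbb T}|p_1-\hat p_1|\preceq\rho\kappa/h$. Both costs are $o(\hat I)$, and what remains is $\hat I$.

Finally, $\sqrt{q_1/\rho}\to\sqrt{f\circ\cos}$ in $L^2$ on every fixed compact subinterval of $(0,\pi)$. If $\rho\equiv1$, also $\sqrt{q_0}\to v_0$. The weighted $L^2$ norm of the derivative is lower semicontinuous under this convergence. If $\rho\to0$, the coordinate $v_0$ contributes only $o(\rho)$ to $I$. Since $\iota=4|(\sqrt q)'|^2$, letting the subinterval grow gives $\liminf\hat I/I\ge1$. This holds along every admissible sequence $\hat p$, and hence uniformly. ∎

### C.4 Contraction on tangent fields

For a unit tangent vector $e$ at $x$, let $y_\theta=x\cos\theta+e\sin\theta$, with velocity $\dot y_\theta$. For a tangent vector field $b$, define
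$$\mathcal T_\theta b(x)=(d-1)\,\mathbb E_e\big[e\,\langle b(y_\theta),\dot y_\theta\rangle\big],$$
where $e$ is uniform. The geodesic flow preserves the uniform law of $(x,e)$ and is reversible. So $\mathcal T_\theta$ is a self-adjoint contraction of $L^2$, with $\mathcal T_0=\mathrm{Id}$.

This operator commutes with the orthogonal group. It therefore acts as a real scalar $\varpi(\theta)$ on each of the spaces $\nabla\mathcal H_k$ and $\mathcal V_k$ of Appendix D. The space $\mathcal V_1$ consists of the infinitesimal rotations $x\mapsto\Omega x$, with $\Omega$ antisymmetric. Let $\Pi$ be the orthogonal projection onto it.

**Lemma 11.** *On $\mathcal V_1$ we have $\varpi=1$. On every other summand of degree $k$,*
$$1-\varpi(\theta)\ge c\sin^2\theta,\qquad|\varpi(\theta)|\le C(k\sin^2\theta)^{-1/2},\qquad\operatorname{Lip}\varpi\le k .$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. We evaluate complex fields at $x=\mathbf e_1$, so that $e=(0,e_2,\dots,e_d)$. The field
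$$b(y)=(y_1+iy_2)^{k-1}\big((y_1+iy_2)\mathbf e_3-y_3(\mathbf e_1+i\mathbf e_2)\big)$$
lies in the complexification of $\mathcal V_k$. It satisfies $b(\mathbf e_1)=\mathbf e_3$ and $\langle b(y_\theta),\dot y_\theta\rangle=e_3z^{k-1}$. Thus, on $\mathcal V_k$,
$$\varpi=(d-1)\mathbb E[e_3^2z^{k-1}].$$
This equals $1$ for $k=1$. For $k\ge2$, the first bound follows from $|z|\le1-\frac12(1-e_2^2)\sin^2\theta$.

Now let $\phi\in\mathcal H_k$ have unit norm. For uniform $(x,e)$, the stationary process $\phi(y_\theta)$ has covariance $P_k(\cos\theta)$. Its derivative is $\langle\nabla\phi(y_\theta),\dot y_\theta\rangle$. So on $\nabla\mathcal H_k$ the scalar $\varpi$ is proportional to $\partial_\theta^2P_k(\cos\theta)$. By (1),
$$\varpi(\theta)=\sum_l\pi_l\cos l\theta,$$
where $l$ ranges over the positive integers among $k,k-2,\dots$. The $\pi_l$ are probability weights, and $\pi_l\le C\pi_{l-2}$ for $l\ge3$. We have
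$$(1-\cos l\theta)+(1-\cos(l-2)\theta)=2-2\cos\theta\cos(l-1)\theta\ge\sin^2\theta .$$
The second term on the left vanishes for $l=2$ and equals the first for $l=1$. Averaging with the weights $\pi_l$ gives $\sin^2\theta\le C(1-\varpi)$.

Evaluating on $\nabla(y_1+iy_2)^k$ shows that $|\varpi|\le(d-1)\mathbb E|z|^{k-1}$ on $\nabla\mathcal H_k$. The same bound holds on $\mathcal V_k$. The second claim follows from $|z|\le\exp(-(1-e_2^2)\sin^2\theta/2)$ and $\mathbb P(1-e_2^2\le u)\le C\sqrt u$.

Finally, $\varpi$ is a trigonometric polynomial of degree at most $k$, bounded by $1$. Its derivative is therefore bounded by $k$. ∎

Put $\mathcal T=\int\mathcal T_\theta\,d\nu(\theta)$, $\alpha=1-\bar\nu/2$ and $\mathcal S=\alpha\,\mathrm{Id}+\mathcal T/2$. By Lemma 10(b), $\mathcal T$ has norm $O^*(1)$ on both $L^2$ and $L^\infty$.

**Lemma 12.** *Under the hypotheses of Lemma 10, with $\kappa\preceq K^{-\beta}$, we have $\alpha=\frac12+o(1)$ and*
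$$\|\mathcal S\|_{2\to2}\le1,\qquad\max_{t\le r^4}\|\mathcal S^t\|_{\infty\to\infty}\preceq1,\qquad\|\mathcal S^{r^4}-\Pi\|_{\infty\to\infty}\le e^{-cr^2}.$$

*Proof.* Lemma 10(c) gives $\bar\nu=1+o(1)$. The eigenvalues of $\mathcal S$ are $1-\frac12\int(1-\varpi)\,d\nu$, so $\mathcal S$ is the identity on $\mathcal V_1$. Consider any other summand, of degree $k$.

If $k\le h^{-1/2}$, Lemma 10(c) allows us to replace $\nu$ by $\nu_+$ at cost $O^*(\kappa+h^{1/2})=o(r^{-2})$. By Lemma 11, $c/r^2\le\int(1-\varpi)\,d\nu_+\le2$.

If $k>h^{-1/2}$, then $|\int\varpi\,d\nu|\preceq k^{-1/2}\le h^{1/4}$, and the eigenvalue is $\frac12+o(1)$.

In both cases the eigenvalue has modulus at most $1-c/r^2$. This proves the $L^2$ bound.

For an orthonormal basis $(b_j)$ of a summand, $\sum_j|b_j(x)|^2$ is constant by invariance. It equals the dimension, which is at most $Ck^{d-2}$. The eigenvalues of $\mathcal T$ are $O^*(k^{-1/2})$, so Cauchy–Schwarz gives
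$$\|\mathcal T^d\|_{2\to\infty}^2\preceq\sum_kk^{d-2}k^{-d}\le C .$$
By Taylor's formula,
$$(\alpha+x/2)^t=\sum_{j<d}\binom tj\alpha^{t-j}(x/2)^j+x^dR_t(x).$$
Here $R_t=0$ for $t<d$, and $|R_t(x)|\le t^d\max(|\alpha|,|\alpha+x/2|)^{t-d}$ otherwise. Substitute $x=\mathcal T$ and apply the identity to a field $b\perp\mathcal V_1$. We get
$$\|\mathcal S^tb\|_\infty\preceq(1+t)^d(1-c/r^2)^t\|b\|_\infty .$$
Since $\Pi$ is bounded on $L^\infty$, both remaining claims follow. ∎

### C.5 The effect of one move

Let $\mathsf P_i$ be the projection onto the tangent space at $X_i$. Define the error, the bias field and the noise by
$$u_i=\mathsf P_i(Y_i-X_i),\qquad b(x)=\mathbb E[u_i\mid\mathcal F,X_i=x],\qquad\zeta_i=U_i-\mathbb E[U_i\mid\mathcal F,X_i,Y_i].$$

**Lemma 13.** *Assume the hypotheses of Lemma 10 and $mh^2\hat I\ge\log n$. Suppose that $|Y_i-X_i|\le\gamma\le h/4$ for all active $i$. Then w.o.p.*
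$$|\zeta_i|\preceq\sqrt{\log n/(m\hat I)}.\tag{9}$$
*If $|\zeta_i|\le\gamma$, the error after Move$(\mathcal B,\tau)$ is*
$$u_i^+=(1-\tau\bar\nu)u_i+\tau\mathcal Tb(X_i)+\tau\mathsf P_i\zeta_i+O^*(h\gamma+\gamma^2/h).\tag{10}$$

*Proof.* Given $(\mathcal F,X_i,Y_i)$, the vectors $S(A_{ij},Y_i,Y_j)$ are i.i.d. By Lemma 10(b), they are bounded by $C/h$ and have second moment $O^*(\hat I)$. Bernstein's inequality gives (9).

Write $\theta=\theta_{ij}$ and $e=e(X_i,X_j)$, so that $X_j=y_\theta$. The summand vanishes unless $\theta\in J$. In that case,
$$\theta(Y_i,Y_j)-\theta=\langle u_j,\dot y_\theta\rangle-\langle u_i,e\rangle+O^*(\gamma^2),\qquad e(Y_i,Y_j)=e+O^*(\gamma).$$
Average first over $A_{ij}$, and then expand using the second bound of Lemma 10(b):
$$\begin{aligned}\sum_ap_a(\theta)S(a,Y_i,Y_j)={}&-e\sum_ap_a(\theta)\psi_a(\theta)\\&-e\sum_ap_a(\theta)\psi_a'(\theta)\big(\langle u_j,\dot y_\theta\rangle-\langle u_i,e\rangle\big)\\&+O^*\big(B(\theta)(\gamma+\gamma^2/h^2)\big).\end{aligned}$$
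Now average over $(X_j,Y_j)$. Conditioning on $X_j$ replaces $u_j$ by $b(X_j)$. The angle $\theta\sim\mu$ is independent of $e$, and $\mathbb Ee=0$, $\mathbb Eee^T=\mathsf P_i/(d-1)$. Since $\int B\,d\mu\preceq h\hat I$,
$$\mathbb E[U_i\mid\mathcal F,X_i,Y_i]=\mathcal Tb(X_i)-\bar\nu u_i+O^*(h\gamma+\gamma^2/h).$$
If $|\zeta_i|\le\gamma$, then $|U_i|\preceq\gamma$. Normalization then changes the tangential component by $O^*(\gamma^2)$. ∎

In the modified process we replace $\zeta_i$ by zero whenever (9) fails. For a move with a fresh block, this rule uses only the enlarged $\mathcal F$ and the data of node $i$. The independence properties of Section C.2 are therefore preserved.

Consider the $r^4$ moves with $\tau=1/2$ that follow a call to Score, indexed by $t$. Write (10) as
$$u_i^{t+1}=\alpha u_i^t+\tfrac12\mathcal Tb^t(X_i)+\varrho_i^t,$$
and put $\bar\varrho^t(x)=\mathbb E[\varrho_i^t\mid\mathcal F^{t+1},X_i=x]$. Taking conditional expectations and subtracting gives
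$$b^{t+1}=\mathcal Sb^t+\bar\varrho^t,\tag{11}$$
$$u_i^{t+1}-b^{t+1}(X_i)=\alpha\big(u_i^t-b^t(X_i)\big)+\varrho_i^t-\bar\varrho^t(X_i).$$
Suppose the initial accuracy is $\delta$, and all remainders so far are bounded by $\varrho$. Write $\Pi b^0(x)=\Omega x$, so that $\|\Omega\|\le C\delta$. Iterating these two identities and using Lemma 12 gives
$$|u_i^t|\preceq\delta+\varrho\quad(t\le r^4),\qquad|u_i^{r^4}-\Omega X_i|\preceq e^{-cr^2}\delta+\varrho.\tag{12}$$

### C.6 Proof of Theorem 3(i) and (ii)

W.o.p. $c\rho\le\hat\rho\le2\rho$, and Proposition 7 puts $\mathcal G^*$ in the Frobenius ball defining $\mathcal C$. The estimator always lies in that ball. This proves (i).

Now assume (R). We show by induction that, w.o.p., every stage starts with accuracy $\delta$ and with
$$m\,\omega(h)^2\succeq K^4\log n,\qquad h=K\delta.\tag{13}$$
For the first stage, this follows from Lemma 8 and (3).

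Suppose it holds at the start of a stage. Condition (R) gives $\omega(\delta)\le LK^{-\beta}\omega(h)$. By Lemma 9 and (13), Lemmas 10 and 12 apply with $\kappa\preceq K^{-\beta}$.

Suppose next that the test $mh^2\hat I\ge K^4\log n$ is passed. Then (9) gives $|\zeta_i|\preceq hK^{-2}=\delta/K$. Apply Lemma 13 with $\gamma=K^{1/4}\delta$. As long as its hypothesis holds, the remainders satisfy
$$\varrho\preceq\delta/K+h\gamma+\gamma^2/h\preceq K^{-1/2}\delta .$$
Each move is $o(1)$, so $Y_i$ stays close to $X_i$ and $|Y_i-X_i|\le2|u_i|$. The first bound in (12) gives $|u_i^t|\preceq\delta$. So the hypothesis $|Y_i-X_i|\le\gamma$ persists through all the moves. The second bound in (12) then gives
$$|Y_i-e^\Omega X_i|=o(\delta).$$
Since $e^\Omega$ is orthogonal, the stage ends with accuracy $\delta/2$. The passed test, Lemma 10(a) and $\omega(h/2)\ge\omega(h)/2$ give (13) for the next stage. The constants do not accumulate, because those in Lemma 10(a) are uniform over $\kappa\le1$.

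If the loop ends because the test fails, Lemma 10(a) gives
$$\omega(4\delta)^2\le\omega(h)^2\preceq K^4\log n/m\preceq(\log n)^{14/5}/n .$$
Hence $4\delta\le\varepsilon(n/\log^3n)$. Otherwise it ends with $4\delta<4K\log n/m\le n^{-1}\log^3n$.

In both cases $|\tilde t_{ij}-t_{ij}|\le2\delta$. This holds w.o.p. in all three runs, so $\mathcal G^*\in\mathcal C$. Therefore $|n\hat{\mathcal G}_{ij}-t_{ij}|\le4\delta_{ij}$, which proves (ii). ∎

### C.7 Proof of Theorem 3(iii)

Let $\varsigma=(n\rho)^{-1/2}$, so that $\varsigma\le\log^{-10}n$. By Proposition 2(a), condition (R) holds and $I\asymp\rho$. W.o.p. $\mathcal G^*\in\mathcal C$, and then the projection does not increase the Frobenius error. All estimates are bounded, so exceptional events are negligible. It therefore suffices to bound the mean squared error of $\check t_{ij}$, for distinct $i,j\notin R$, in one run.

**Uniform control.** By Section C.6 and (3), step 4 starts with accuracy $\delta$, where $K\log n/(2m)\le\delta\le C\varsigma\log^{3/2}n$. For $h=\log^{-3}n$, Lemma 9 gives
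$$\kappa^2\preceq\frac{\rho\delta^2+\log n/m}{\rho h^2}\preceq\varsigma^2\log^9n\le\log^{-11}n .$$
So Lemma 12 and all parts of Lemma 10 apply. We condition on $\mathcal F$ just after this call to Score, on the event that the preceding bounds hold.

Take $\gamma=\varsigma\log^2n$. Then $|\zeta_i|\preceq\varsigma\log n$ and $h\gamma+\gamma^2/h\le2\varsigma/\log n$. As before, (12) shows that $|Y_i-X_i|\le\gamma$ persists. The untruncated noise is bounded by $C/(h\hat I)\le n^2$, so its truncation is negligible in the second moments below.

**The bias.** Consider one of the $r^4$ moves. The variable $\mathbb E[\zeta_i\mid\mathcal F^{t+1},X_i,Y_i^t]$ is $(d-1)/\hat I$ times the centered average of the vectors $\sum_ap_a(\theta_{ij})S(a,Y_i^t,Y_j^t)$. Given $(\mathcal F^t,X_i,Y_i^t)$, these $m$ vectors are i.i.d. and bounded by $CB(\theta_{ij})$. Its second moment is thus at most
$$\frac C{m\hat I^2}\int B^2\,d\mu\preceq\frac{h^{1/2}}{m\hat I}\preceq\frac{\varsigma^2}{\sqrt{\log n}} .$$
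By Jensen's inequality, $\mathbb E\|\bar\varrho^t\|_2^2\preceq\varsigma^2/\sqrt{\log n}$. Equation (11) and Lemma 12 now give
$$\mathbb E\|b^{r^4}-\Omega x\|_2^2\preceq\varsigma^2/\sqrt{\log n}.$$

**The final move.** Apply (10) with $\tau=1$. Lemma 10(c) gives $|1-\bar\nu|\preceq h$, and $\mathcal T$ multiplies the field $\Omega x$ by $\bar\nu$. Hence
$$Y_i^+=X_i+\Omega X_i+\mathsf P_i\zeta_i+o_{L^2}(\varsigma).$$
Let $n'=|R^c|-1=(1-o(1))n$ and $S_{ik}=S(A_{ik},X_i,X_k)$. Put
$$\zeta_i^0=\frac{d-1}{n'\hat I}\sum_{k\in R^c\setminus\{i\}}S_{ik}.$$
This vector is tangent at $X_i$, and each summand is centered given $X_i$, by symmetry. Lemma 10(b) gives $|S(A_{ik},Y_i,Y_k)-S_{ik}|\preceq(\gamma/h)E_{A_{ik}}(\theta_{ik})$. So
$$\mathbb E|\zeta_i-\zeta_i^0|^2\preceq(\gamma/h)^2/(n\hat I),$$
which is $o(\varsigma^2)$. Since $\Omega$ is antisymmetric and $|Y_i^+-X_i|\preceq\gamma$, we obtain
$$\check t_{ij}-t_{ij}=\langle\zeta_i^0,X_j\rangle+\langle\zeta_j^0,X_i\rangle+o_{L^2}(\varsigma).$$

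The two terms involving $A_{ij}$ have $L^2$ norm $O^*(1/(n\sqrt\rho))$, which is $o(\varsigma)$. The remaining terms, $\langle S_{ik},X_j\rangle+\langle S_{jk},X_i\rangle$ for $k\ne i,j$, are independent and centered given $(X_i,X_j)$. Because $X_j$ is independent of $S_{ik}$, we have $\mathbb E\langle S_{ik},X_j\rangle^2=\Sigma/d$. Because $\theta_{ik}$ and $\theta_{jk}$ are independent,
$$\big|\mathbb E\langle S_{ik},X_j\rangle\langle S_{jk},X_i\rangle\big|\le C\Big(\int B\,d\mu\Big)^2=o(\hat I).$$
By Lemma 10(d),
$$\mathbb E(\check t_{ij}-t_{ij})^2\le\frac{(d-1)^2}{n'\hat I^2}\Big(\frac{2\Sigma}d+o(\hat I)\Big)+o(\varsigma^2)\le(1+o(1))\frac{2(d-1)^2}{d\,nI}.$$
The bound is uniform in $(i,j)$, and $\check t_{ii}=t_{ii}$. Averaging over pairs proves (iii). ∎

## D Useful results

**Scalar concentration.** Consider an average of $N$ independent variables, each bounded by $M$ and with variance at most $\mathsf v$. By Bernstein's inequality, w.o.p. it is within $C(\sqrt{\mathsf v\log n/N}+M\log n/N)$ of its mean. The same bound holds for an order-two U-statistic of $N$ i.i.d. points, with $M$ and $\mathsf v$ referring to its kernel [16, Section 5]. For a kernel with values in $[0,M]$, this gives
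$$\tfrac12\mathbb EU-CM\log n/N\le U\le2\mathbb EU+CM\log n/N .$$
By McDiarmid's inequality, a function of $N$ independent variables that changes by at most $M/N$ in each variable is w.o.p. within $CM\sqrt{\log n/N}$ of its mean.

**Matrix concentration** [25]. Let a symmetric $N\times N$ matrix have independent centered entries on and above the diagonal, with values in $[-1,1]$ and variances at most $\rho$. If $N\le n$ and $N\rho\ge\log n$, its operator norm is w.o.p. at most $C\sqrt{N\rho\log n}$.

**Perturbation.** For symmetric $M,M'$ and Lipschitz $g$, expansion in the two eigenbases gives $\|g(M)-g(M')\|_F\le\operatorname{Lip}(g)\|M-M'\|_F$. We use the Davis–Kahan theorem in the form of [27]. Let $V,V'$ contain orthonormal eigenvectors of $M,M'$ with the same consecutive ranks. If these eigenvalues of $M$ are at distance at least $\Delta$ from the others, then $\|V'O-V\|_F\le2^{3/2}\|M-M'\|_F/\Delta$ for some orthogonal $O$.

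**Tangent fields** [11]. Let $\mathcal V_k$ be the space of tangent fields on $\mathbb S^{d-1}$ whose Cartesian coordinates belong to $\mathcal H_k$. For $d\ge3$, the space of square-integrable tangent fields is the orthogonal sum of the spaces $\nabla\mathcal H_k$ and $\mathcal V_k$, $k\ge1$. These are irreducible and pairwise inequivalent representations of the full orthogonal group. Each has dimension at most $d\,d_k$.
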